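# The Limits of Sampling in Data Summarization: The Exact Ratio of Sampling-Greedy for Two-Stage Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage submodular maximization asks for a summary of $l$ items from which each of several non-negative submodular functions can choose a good set of at most $k$ items. Tang (2023) showed that Sampling-Greedy has approximation ratio at least $1/(2e)$, and at least $(1-1/e^2)/2$ for monotone functions. We prove that its worst-case ratio is exactly $1/4$. For monotone functions and each fixed $k$, it is exactly $(1-e^{-\sigma})/\sigma$, where $\sigma=2-1/k$. Neither ratio changes if the trimming phase is removed or if local search is replaced by exact optimization. We also consider variants that draw the rank of the selected item independently in each round, from a non-increasing distribution determined by the round and the size parameters of the instance. Their worst-case ratio is at most $0.385$, and at most $1/3$ if all rounds use the same distribution. These bounds limit a family of algorithms and are not hardness results for the problem.

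## 1. Introduction

In data summarization, a large collection of items often serves many users, each of whom values sets of items by a submodular function. Two-stage submodular maximization replaces the collection by a small summary, from which every user then chooses. For non-monotone functions, Tang (2023) gave the first constant-factor algorithm, Sampling-Greedy. It scores each item by its total local-search gain and adds a random one of the $l$ best items to the summary. Its proven ratio is $1/(2e)\approx0.184$, while the same sampling rule achieves $1/e$ for a single function (Buchbinder et al. 2014). The missing factor of two could come from the analysis, from the local search, or from the sampling rule.

We separate these three causes.

- **The analysis.** The worst-case ratio of Sampling-Greedy is exactly $1/4$. We improve the guarantee for all $k$ and $l$, and construct instances with large $k$ and $l/k$ that match it. We also find the exact ratio for every value of the monotonicity ratio (Theorem 1).
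- **The local search.** The ratio is still $1/4$ without trimming. It is also $1/4$ if the algorithm solves every second-stage problem optimally and ranks items by their true marginal value (Theorem 1).
- **The sampling rule.** Suppose the rank of the selected item is drawn independently in each round, from a non-increasing distribution that does not depend on the function values. Then the ratio is at most $1/3$ if the distribution is the same in all rounds, and at most $0.385$ otherwise (Theorem 2). In particular, no fixed size of the sampling pool recovers $1/e$.

For monotone functions, we find the exact ratio of Sampling-Greedy and of Replacement-Greedy (Stan et al. 2017) for every $k$ (Theorem 3). It decreases to $(1-1/e^2)/2$, so that constant cannot be improved for either algorithm.

### 1.1. Related Work

Balkanski et al. (2016) introduced the problem for monotone functions and gave a continuous method whose ratio tends to $1-1/e$ as $k$ grows. Stan et al. (2017) proved the ratio $(1-1/e^2)/2$ for Replacement-Greedy. Mitrovic et al. (2018) studied streaming and distributed versions, and Nikolaou et al. (2025) an online version. The closest work to ours is Tang (2023), whose recurrence is the starting point of our guarantee. We are not aware of an earlier tight example for either greedy algorithm.

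For a single non-monotone function under a cardinality constraint, the ratio $2\sqrt3-3-\varepsilon\approx0.464$ is achievable (Aggarwal and Du 2026). The ratio $0.471$ is not achievable with polynomially many queries (Aggarwal and Lu 2026, Feldman and Kuhnle 2026). That hardness concerns finding a solution, which can be harder than finding a summary that contains one (Kuhnle 2026).

We use the sampling lemma of Buchbinder et al. (2014), and the monotonicity ratio as in Mualem and Feldman (2022). The product form of our functions follows the tight example of Buchbinder and Feldman (2016) for their derandomized Random Greedy. What we add is a weighted population of users who fill their $k$ slots one group at a time, while a separate small set of items damages the optimum.

## 2. Problem Formulation

An instance consists of a set $\Omega$ of $n$ items, submodular functions $f_1,\dots,f_m:2^\Omega\to\mathbb R_{\ge0}$, and positive integers $k$ and $l\le n$. Write $\Delta_i(x,A)=f_i(A\cup\{x\})-f_i(A)$ and

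$$F_i(S)=\max_{A\subseteq S,\ |A|\le k}f_i(A),\qquad F(S)=\sum_{i=1}^mF_i(S).$$

Let $O$ maximize $F$ over sets of size at most $l$, and let $O_i\subseteq O$ attain $F_i(O)$. The *ratio* of an algorithm on a class of instances is the infimum of $\mathbb E[F(S)]/F(O)$ over instances in the class with $F(O)>0$, where $S$ is the output.

For $\mu\in[0,1]$, an instance is *$\mu$-monotone* if $f_i(A')\ge\mu f_i(A)$ for all $i$ and all $A\subseteq A'$. Thus $\mu=0$ is the general case and $\mu=1$ is the monotone case. We write $z^+=\max\{z,0\}$.

## 3. Algorithm Framework and Analysis

We first describe a family of algorithms that contains Sampling-Greedy. Each maintains a summary $S$ and sets $T_i\subseteq S$ with $|T_i|\le k$.

For $x\notin T_i$, the *local-search gain* $\nabla_i(x,T_i)$ is the largest increase of $f_i$ obtainable by leaving $T_i$ unchanged, by exchanging one of its items for $x$, or, if $|T_i|<k$, by adding $x$. For $x\in T_i$ it is zero.

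An *update rule* specifies in each round, for every $i$ and $x\in\Omega$, a gain $g_i(x)$ and a set $T_i^x\subseteq S\cup\{x\}$ of size at most $k$ such that

$$\nabla_i(x,T_i)\le g_i(x)\le f_i(T_i^x)-f_i(T_i).\tag{1}$$

Local search is an update rule, with or without the trimming phase of Tang (2023), which deletes items of negative marginal value. Exact optimization is also an update rule: $T_i^x$ attains $F_i(S\cup\{x\})$ and $g_i(x)=F_i(S\cup\{x\})-F_i(S)$.

A *rank rule* specifies for each round $t$ a probability distribution $p_t(1)\ge p_t(2)\ge\dots\ge p_t(n)$ that depends only on $t,n,m,k,l$. It is *stationary* if $p_t$ does not depend on $t$.

> **Algorithm 1: Ranked-Greedy**
>
> 1. Set $S\leftarrow\emptyset$ and $T_i\leftarrow\emptyset$ for all $i$.
> 2. For $t=1,\dots,l$:
>    - Sort $\Omega$ by non-increasing *score* $G(x)=\sum_i g_i(x)$, breaking ties arbitrarily.
>    - Draw $R_t\sim p_t$ independently of the past, and let $x^*$ be the item of rank $R_t$.
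>    - Set $S\leftarrow S\cup\{x^*\}$ and $T_i\leftarrow T_i^{x^*}$ for all $i$.
> 3. Return $S$.

Sampling-Greedy uses the uniform distribution on the top $l$ ranks, and Replacement-Greedy uses $p_t(1)=1$. Sampling from a pool of any other fixed size is a stationary rank rule. So is taking the best item of a uniform sample of $\Omega$ of fixed size.

The following lemma lets us treat all update rules together in our examples.

**Lemma 1.** *Suppose $f_i$ is additive on the subsets of $\Omega'\subseteq\Omega$ of size at most $k$. As long as $S\subseteq\Omega'$, we have $f_i(T_i)=F_i(S)$ and $g_i(x)\le F_i(S\cup\{x\})-F_i(S)$ for all $x\in\Omega$, with equality for $x\in\Omega'$.*

*Proof:* Initially $f_i(T_i)=F_i(S)$. Whenever this holds, (1) gives the stated inequality. Let $x\in\Omega'$. We claim that

$$F_i(S\cup\{x\})\le f_i(T_i)+\nabla_i(x,T_i).$$

This is clear if $x\in S$ or if some optimal subset of $S\cup\{x\}$ omits $x$. Otherwise an optimal subset consists of $x$ and any best subset of $S$ of size at most $k-1$. If $|T_i|<k$, then $T_i$ is such a subset. If $|T_i|=k$, then $T_i$ without its least valuable item is one. This proves the claim.

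Together with (1), the claim gives $f_i(T_i)+g_i(x)=f_i(T_i^x)=F_i(S\cup\{x\})$. The lemma follows by induction on the rounds. $\Box$

### 3.1. Performance analysis

Let $Q(u)=\frac\mu2+(1-\mu)u-(1-\frac\mu2)u^2$, and define

$$\rho(\mu)=\max_{1/e\le u\le1}Q(u)=\begin{cases}\dfrac1{4-2\mu}&\text{if }\mu\le\dfrac{e-2}{e-1},\\[3mm] \mu\,\dfrac{1-e^{-2}}2+(1-\mu)(e^{-1}-e^{-2})&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Fix $\mu\in[0,1]$ and any update rule. With the uniform distribution on the top $l$ ranks, Ranked-Greedy has ratio exactly $\rho(\mu)$ on $\mu$-monotone instances. No rank rule supported on the top $l$ ranks has a larger ratio. In particular, the ratio of Sampling-Greedy on general instances is exactly $1/4$.*

We prove the guarantee here and the matching upper bound in Section 3.2. The first inequality of the next lemma appears in Tang (2023) for trimmed sets. Our proof shows that trimming is not needed.

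**Lemma 2.** *For every $T$ with $|T|\le k$,*

$$\sum_{x\in O_i}\nabla_i(x,T)\ge f_i(O_i\cup T)-2f_i(T).$$

*If $f_i$ is monotone, the sum is also at least $f_i(O_i)-(2-1/k)f_i(T)$.*

*Proof:* If $|T|<k$, then $\nabla_i(x,T)\ge\Delta_i(x,T)$. By submodularity the sum is at least $f_i(O_i\cup T)-f_i(T)$, which implies both claims.

Let $|T|=k$. Choose $y\in T$ to minimize $d=f_i(T)-f_i(T\setminus\{y\})$, and put $T^-=T\setminus\{y\}$. By submodularity, these $k$ differences sum to at most $f_i(T)-f_i(\emptyset)$. Hence $d\le f_i(T)/k$. For every $x\notin T^-$,

$$\nabla_i(x,T)\ge\Delta_i(x,T^-)-d,\tag{2}$$

where both sides vanish for $x=y$. For $x\in O_i\setminus T$, the right side is at least $\Delta_i(x,T)-f_i(T)/k$. Summing over these at most $k$ items proves the first claim.

If $f_i$ is monotone, then $d\ge0$. Summing (2) over $O_i\setminus T^-$ gives at least

$$f_i(O_i)-f_i(T^-)-kd=f_i(O_i)-f_i(T)-(k-1)d.$$

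The second claim follows from $d\le f_i(T)/k$. $\Box$

Normalize $F(O)=1$, and let $X_t$ be the expectation of $\sum_if_i(T_i)$ after $t$ rounds. By (1), $X_t$ is non-decreasing, so $\mathbb E[F(S)]\ge X_t$ for the output $S$ and every $t\le l$. Scores are non-negative, so the top $l$ scores sum to at least $\sum_{x\in O}G(x)$. Hence, with the sets $T_i$ taken after round $t$,

$$X_{t+1}-X_t\ge\frac1l\,\mathbb E\Big[\sum_i\sum_{x\in O_i}\nabla_i(x,T_i)\Big].\tag{3}$$

Lemma 2.2 of Buchbinder et al. (2014) states that if $g$ is non-negative and submodular, and a random set $A$ contains each item with probability at most $p$, then $\mathbb E[g(A)]\ge(1-p)g(\emptyset)$. After $t$ rounds, each item lies in $T_i$ with probability at most $1-u_t$, where $u_t=(1-1/l)^t$. Apply the lemma to the non-negative function $g(A)=f_i(O_i\cup A)-\mu f_i(O_i)$. This gives

$$\mathbb E[f_i(O_i\cup T_i)]\ge(\mu+(1-\mu)u_t)f_i(O_i).$$

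By (3) and Lemma 2,

$$X_{t+1}-X_t\ge\frac{\mu+(1-\mu)u_t-2X_t}{l}.\tag{4}$$

For $\mu=0$ this is the recurrence of Tang (2023), where the left side is doubled before the recurrence is solved. We solve it as it stands and evaluate it at the best round.

If $l=1$, then $X_1\ge\max\{X_0,1-X_0\}\ge1/2\ge\rho(\mu)$. Let $l\ge2$. Induction on (4) gives

$$X_t\ge\frac\mu2+(1-\mu)u_t-\Big(1-\frac\mu2\Big)\Big(1-\frac2l\Big)^t.$$

Since $1-2/l=(1-1/l)^2\,(1-(l-1)^{-2})$, for $t\ge1$ we obtain

$$X_t\ge Q(u_t)+\Big(1-\frac\mu2\Big)\frac{u_t^2}{(l-1)^2}.\tag{5}$$

Write $Q(u)=Q(u^*)-(1-\mu/2)(u-u^*)^2$, where $u^*=(1-\mu)/(2-\mu)\le1/2$. There are two cases.

- If $u_l>u^*$, then $Q$ decreases on $[u_l,1]\supseteq[1/e,1]$. So $X_l\ge Q(u_l)\ge\rho(\mu)$.
- Otherwise let $t\ge1$ be the first index with $u_t\le u^*$. Then $0\le u^*-u_t<u_{t-1}-u_t=u_t/(l-1)$, and (5) gives $X_t\ge Q(u^*)\ge\rho(\mu)$.

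This proves the guarantee in Theorem 1.

### 3.2. Worst-case instances

Recurrence (4) contains two losses. The term $2X_t$ is tight when a user with $k$ items pays twice for an optimal item, once through overlap and once by giving up a slot. This calls for users who go quickly from empty to full. The factor $u_t$ is tight when harmful items stay in the sampling pool until they are selected, which happens slowly. We produce the two effects with two kinds of items, *fillers* and *spoilers*.

**Parameters.** Take $\mu\in[0,1]$, $v\in(0,1)$, and integers

$$L\ge3,\qquad h\ge0,\qquad k\ge\max\{1,(L+1)h\},\qquad l=Lk,\qquad N>l.$$

Then $h\le k-1$. Put $\sigma=2-(h+1)/k\in[1,2)$. Take numbers $c_0\ge c_1\ge\dots\ge c_L$ such that the sequence

$$z_0=0,\qquad z_{j+1}=z_j+\frac{c_j-\sigma z_j}{L}\qquad\text{satisfies }z_j<v\text{ for all }j\le L+1.\tag{6}$$

**Weights.** Let $\hat c_j=\max\{c_j,\sigma v\}$, $y_0=0$, and $y_{j+1}=y_j+(\hat c_j-\sigma y_j)/L$. As long as $c_j\ge\sigma v$, we have $y_{j+1}=z_{j+1}<v$. From then on, $v-y_{j+1}=(1-\sigma/L)(v-y_j)>0$. So $y_j<v$ for all $j\le L+1$, and the sequence $y_j$ is strictly increasing.

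Set $w_j=(y_{j+1}-y_j)/v$ for $j<L$, and $w_L=1-y_L/v$. These weights are positive and sum to one. For $0\le j\le L$,

$$\sum_{j'<j}w_{j'}=\frac{y_j}{v}<1,\qquad vw_j\ge\frac{\hat c_j-\sigma y_j}{L}.\tag{7}$$

**Items and functions.** The ground set is the disjoint union of:

- a set $P$ of $l$ *planted* items, split into blocks $P_1,\dots,P_L$ of size $k$;
- a set $B$ of $h$ spoilers;
- sets $D_0,\dots,D_L$ of $N$ fillers each.

Let $\theta(b)=1-(1-\mu)b/h$, with $\theta(0)=1$ if $h=0$. For $0\le j\le L$ and $1\le r\le L$, define

$$f_{j,r}(A)=\frac{w_j}{L}\Big[a\,\theta(b)+\Big(1-\frac ak\Big)v\min\{d,k\}+2b\Big],\tag{8}$$

where $a=|A\cap P_r|$, $b=|A\cap B|$ and $d=|A\cap D_j|$. The functions with first index $j$ form *group $j$*.

**Lemma 3.** *The functions (8) are non-negative, submodular and $\mu$-monotone. Moreover $F(O)\ge k$, and $F(S)\le vk+2h$ whenever $S\cap P=\emptyset$.*

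*Proof:* All three terms in the bracket are non-negative. The marginal values in the bracket of a new item of $P_r$, $B$ and $D_j$ are, respectively,

$$\theta(b)-\frac vk\min\{d,k\},\qquad 2-\frac{(1-\mu)a}{h},\qquad\Big(1-\frac ak\Big)v\,\mathbf 1[d<k].$$

Each is non-increasing in $a$, $b$ and $d$, which proves submodularity.

Let $\psi$ be $f_{j,r}$ with $\theta$ replaced by $1$. Then $\psi$ is monotone and $\mu\psi\le f_{j,r}\le\psi$, so $f_{j,r}$ is $\mu$-monotone.

The bracket equals $k$ at $A=P_r$, and it is at most $vk+2h$ when $a=0$. The coefficients $w_j/L$ sum to one over all pairs $(j,r)$, which gives the last two claims. $\Box$

**Lemma 4.** *Suppose $t<l$ rounds are complete and $S\cap P=\emptyset$. Let $b=|S\cap B|$.*

*(a) The $h-b$ unselected spoilers occupy the top $h-b$ ranks.*

*(b) Suppose also that $\theta(b)<c_j$ for every $j\in\{0,\dots,L\}$ with $(j-1)k\le t$. Then round $t+1$ selects a planted item with probability at most $l/(N-l)$.*

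*Proof:* Each function is additive on sets of size at most $k$ that avoid $P$, so Lemma 1 applies with $\Omega'=\Omega\setminus P$. Let $d_j=|S\cap D_j|$. Then

$$F_{j,r}(S)=\frac{w_j}L\big[2b+v\min\{d_j,k-b\}\big].$$

Call group $j$ *full* if $d_j\ge k-b$. Items of $S$ have score zero. An unselected spoiler has score at least $2-v>1$. An unselected filler in $D_j$ has score $vw_j<1$ if group $j$ is not full, and score zero otherwise.

Now let $x\in P_r$. Only the functions with second index $r$ depend on $x$. Consider a set consisting of $x$, $b'\le b$ spoilers and $d'\le d_j$ fillers of $D_j$, where $b'+d'\le k-1$. Its bracket in (8) is

$$\theta(b')+2b'+(1-1/k)vd'.$$

Each spoiler adds at least $1$ to this expression and each filler adds less than $1$. So the best choice is $b'=b$ and $d'=\min\{d_j,k-1-b\}$. The resulting bracket exceeds that of $F_{j,r}(S)$ by at most $\theta(b)$. For a full group the excess is

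$$\theta(b)+\Big(1-\frac1k\Big)v(k-1-b)-v(k-b)=\theta(b)-\Big(2-\frac{b+1}k\Big)v\le\theta(b)-\sigma v.$$

If $W$ is the total weight of the full groups, Lemma 1 therefore gives

$$G(x)\le\frac{(1-W)\theta(b)+W(\theta(b)-\sigma v)^+}{L}<1.\tag{9}$$

This proves (a).

For (b), note that each full group accounts for at least $k-h$ items of $S$. Since $(L+1)(k-h)\ge l>t$, some group is not full. Let $j$ be the first such group. Then $t\ge j(k-h)\ge(j-1)k$, so $\theta(b)<c_j\le\hat c_j$. Also $W\ge y_j/v$ by (7).

The bound in (9) is non-increasing in $W$. For $W<1$ it is strictly increasing in $\theta(b)$. Replacing first $W$ by $y_j/v$ and then $\theta(b)$ by $\hat c_j$, we obtain

$$G(x)<\frac{\hat c_j-\sigma y_j}{L}\le vw_j.$$

Thus at least $N-l$ fillers have a strictly larger score than every planted item. Since $p_{t+1}$ is non-increasing, $p_{t+1}(q)\le1/q$ for every rank $q$. Each of the $l$ planted items is therefore selected with probability at most $1/(N-l)$. $\Box$

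We next measure how quickly the spoilers are selected. For $h\ge1$, define

$$\pi_t=\frac1h\sum_{q=1}^hp_t(q),\qquad s_t=\prod_{t'=1}^t(1-\pi_{t'}).$$

Let $U_0=h$ and $U_t=U_{t-1}-\mathbf 1[R_t\le U_{t-1}]$. This process depends only on the rank draws. By Lemma 4(a), $U_t$ is the number of unselected spoilers after round $t$, as long as no planted item has been selected.

**Lemma 5.** *For every $t$ and $\delta>0$, we have $\Pr[U_t\ge(s_t+\delta)h]\le e^{-2\delta^2h}$.*

*Proof:* For $u\le h$, monotonicity of $p_t$ gives $\Pr[R_t\le u]\ge u\pi_t$. Hence, for integers $\nu\ge1$ and $1\le u\le h$,

$$\mathbb E\Big[\binom{U_t}{\nu}\,\Big|\,U_{t-1}=u\Big]\le\binom u\nu-u\pi_t\binom{u-1}{\nu-1}=(1-\nu\pi_t)\binom u\nu\le(1-\pi_t)^\nu\binom u\nu.$$

The final bound also holds for $u=0$. Thus $\mathbb E\binom{U_t}\nu\le\binom h\nu s_t^\nu$. For $\lambda\ge0$, expanding $e^{\lambda U_t}=\sum_\nu\binom{U_t}{\nu}(e^\lambda-1)^\nu$ gives

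$$\mathbb E[e^{\lambda U_t}]\le\big(1+(e^\lambda-1)s_t\big)^h\le e^{h(\lambda s_t+\lambda^2/8)},$$

where the last step is Hoeffding's lemma. Markov's inequality with $\lambda=4\delta$ completes the proof. $\Box$

**Lemma 6.** *Let $\mu\in[0,1]$, and let $\beta:[0,1]\to[0,1]$ be non-increasing and Lipschitz. Let $\xi$ solve*

$$\xi'(\tau)=\mu+(1-\mu)\beta(\tau)-2\xi(\tau),\qquad\xi(0)=0,$$

*and put $\xi^*=\max_{[0,1]}\xi$. For every $\varepsilon\in(0,1)$, there is an instance (8) with $1\le h\le\varepsilon l$ that has the following property. For every update rule, and every rank rule with $s_t\le\beta(t/l)$ for all $0\le t\le l$,*

$$\mathbb E[F(S)]\le(\xi^*+\varepsilon)F(O).$$

*Proof:* We have $0\le\xi\le1/2$, so $v=\xi^*+\varepsilon/4$ lies in $(0,1)$. Let $C=\mu+(1-\mu)\beta$. For a small $\delta>0$, put

$$c_j=C\big((j-1)^+/L\big)+2\delta.$$

We first check (6). Suppose $2-\sigma=(h+1)/k\le\delta$, and let $e_j=z_j-\xi(j/L)$. Since $C$ and $\xi'$ are Lipschitz, for $j<L$ we have

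$$e_{j+1}=\Big(1-\frac\sigma L\Big)e_j+\frac{c_j-C(j/L)+(2-\sigma)\xi(j/L)}{L}+\mathcal O(L^{-2}).$$

So $|e_{j+1}|\le|e_j|+\mathcal O(\delta+1/L)/L$, with constants that depend only on $\beta$. Also $z_{L+1}\le z_L+c_L/L$. Hence $\max_jz_j\le\xi^*+\mathcal O(\delta+1/L)$. Fix $\delta$ and $L$ so that this bound is below $v$. Then choose, in this order:

- $h\ge1$ with $Le^{-2\delta^2h}\le\varepsilon/4$;
- $k\ge(L+1)h$ with $(h+1)/k\le\min\{\delta,\varepsilon/8\}$;
- $N>l$ with $l^2/(N-l)\le\varepsilon/4$.

These choices do not depend on the algorithm, and they give $h\le\varepsilon l$.

Let $\mathcal E$ be the event that $U_{jk}<(\beta(j/L)+\delta)h$ for all $j=0,\dots,L-1$. By Lemma 5, it fails with probability at most $\varepsilon/4$.

Suppose $\mathcal E$ holds and the first $t<l$ rounds select no planted item. For every $j\le L$ with $(j-1)k\le t$, we have $U_t\le U_{(j-1)^+k}$, and hence

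$$\theta(b)=\mu+(1-\mu)U_t/h<c_j.$$

So on $\mathcal E$, the first selection of a planted item can occur only in a round where the hypothesis of Lemma 4(b) holds. That hypothesis is determined before the round's rank is drawn. A union bound over the rounds gives

$$\Pr[S\cap P\ne\emptyset]\le\frac\varepsilon4+\frac{l^2}{N-l}\le\frac\varepsilon2.$$

Since $F(S)\le F(O)$ always holds, Lemma 3 yields $\mathbb E[F(S)]/F(O)\le v+2h/k+\varepsilon/2\le\xi^*+\varepsilon$. $\Box$

We can now finish the proof of Theorem 1. A rank rule supported on the top $l$ ranks has $\pi_t\ge1/l$, so $s_t\le e^{-t/l}$. For $\beta(\tau)=e^{-\tau}$, substitution shows that $\xi(\tau)=Q(e^{-\tau})$. Thus $\xi^*=\rho(\mu)$, and Lemma 6 bounds the ratio by $\rho(\mu)+\varepsilon$ for every $\varepsilon\in(0,1)$. $\Box$

### 3.3. Results for other sampling rules

A larger pool selects the spoilers more slowly. However, a rank rule cannot tell spoilers from valuable items at the same ranks, so it also selects those more slowly.

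**Theorem 2.** *For every update rule and every rank rule, the ratio of Ranked-Greedy on general instances is at most $0.385$. If the rank rule is stationary, the ratio is at most $1/3$.*

*Proof:* Fix $\varepsilon\in(0,1)$ and take the instance of Lemma 6, with $\mu=0$ and a function $\beta$ specified below. Form a second instance on the same ground set, with functions $\frac{w_j}L|A\cap P_r|$. The two instances have the same $n,m,k,l$, so the rank rule uses the same distributions on both.

In the second instance, $F(S)/F(O)=|S\cap P|/l$. By Lemma 1, unselected planted items have score $1/L$ and all other items have score zero. The number $V_t$ of unselected planted items therefore satisfies $V_0=l$ and $V_t=V_{t-1}-\mathbf 1[R_t\le V_{t-1}]$.

Monotonicity of $p_t$ gives $\Pr[R_t\le u]\le\pi_t\max\{u,h\}\le\pi_t(u+h)$. By induction, $\mathbb E[V_t+h]\ge(l+h)s_t$. At most $l-t$ items are selected after round $t$. So for every $t$, the second instance satisfies

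$$\frac{\mathbb E[F(S)]}{F(O)}\le(1-s_t)+\Big(1-\frac tl\Big)+\varepsilon.\tag{10}$$

*Stationary rules.* Take $\beta(\tau)=e^{-\lambda\tau}$ with $\lambda=\ln(3/2)$. If $s_t>\beta(t/l)$ for some $t$, then stationarity gives $s_l>2/3$. In that case (10) with $t=l$ bounds the ratio by $1/3+\varepsilon$.

Otherwise Lemma 6 applies to the first instance, with

$$\xi(\tau)=\frac{e^{-\lambda\tau}-e^{-2\tau}}{2-\lambda}.$$

Here $\xi'(\tau)>0$ exactly when $2e^{-(2-\lambda)\tau}>\lambda$. This holds on all of $[0,1]$, because at $\tau=1$ we have $3e^{-2}>0.406>\ln(3/2)$. Hence $\xi^*=\xi(1)=(\beta(1)-\xi'(1))/2<1/3$.

*General rules.* Take $\beta(\tau)=\min\{1,\,1.615-\tau\}$. If $s_t>\beta(t/l)$ for some $t$, then $s_t>1.615-t/l$, because $s_t\le1$. In that case (10) bounds the ratio by $0.385+\varepsilon$.

Otherwise Lemma 6 applies again. We have $\xi'(\tau)=e^{-2\tau}$ for $\tau\le0.615$, and

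$$\xi'(0.615+\eta)=\big(e^{-1.23}+\tfrac12\big)e^{-2\eta}-\tfrac12\qquad(0\le\eta\le0.385).$$

The derivative changes sign once, at $\eta^*=\frac12\ln(1+2e^{-1.23})\in(0.23,0.24)$. At that point $2\xi=\beta=1-\eta^*$, so $\xi^*<0.385$.

Letting $\varepsilon\to0$ proves both claims. $\Box$

The best ratio of a stationary rank rule thus lies between $1/4$ and $1/3$. We do not know whether the bounds of Theorem 2 are attained.

### 3.4. Exact results for the monotone case

Without spoilers, the construction is tight for every value of $k$.

**Theorem 3.** *Fix $k\ge1$ and any update rule, and let $\sigma=2-1/k$. On monotone instances with this $k$, every rank rule has ratio at most $(1-e^{-\sigma})/\sigma$. Every rank rule supported on the top $l$ ranks attains this ratio. In particular, it is the exact ratio of Sampling-Greedy and of Replacement-Greedy.*

*Proof:* Suppose the rank rule is supported on the top $l$ ranks. Both the probabilities and the scores are non-increasing in the rank. So the expected selected score is at least the average of the top $l$ scores, and (3) holds. With $F(O)=1$, the second part of Lemma 2 gives

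$$X_{t+1}-X_t\ge\frac{1-\sigma X_t}{l}.$$

For $l\ge2$, induction yields $X_l\ge(1-(1-\sigma/l)^l)/\sigma\ge(1-e^{-\sigma})/\sigma$. For $l=1$, we have $X_1\ge\max\{X_0,\,1-(\sigma-1)X_0\}\ge1/\sigma$.

For the upper bound, take any $v$ with $(1-e^{-\sigma})/\sigma<v<1$. Use the instance (8) with $\mu=1$, $h=0$, and $c_j=1+\delta$ for all $j$. Then

$$z_j\le(1+\delta)\,\frac{1-(1-\sigma/L)^{L+1}}{\sigma}\qquad(j\le L+1),$$

so (6) holds for small $\delta>0$ and large $L$. Since $\theta(0)=1<c_j$, Lemma 4(b) applies in every round until a planted item is selected. By Lemma 3, every rank rule satisfies

$$\frac{\mathbb E[F(S)]}{F(O)}\le v+\frac{l^2}{N-l}.$$

Let $N\to\infty$, and then let $v$ decrease to $(1-e^{-\sigma})/\sigma$. $\Box$

The ratio in Theorem 3 is about $0.632$, $0.518$ and $0.487$ for $k=1,2,3$, and it tends to $(1-1/e^2)/2\approx0.432$. For large $k$, every rank rule therefore falls short of the continuous method of Balkanski et al. (2016), even with exact marginal values of $F$.
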